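# A CONSTRAINED *M*-ESTIMATE OF MULTIVARIATE LOCATION WHOSE BIAS NEAR THE NORMAL MODEL DOES NOT GROW WITH THE DIMENSION

Claude

*Autonomous unpublished manuscript*

> The usual robust estimates of multivariate location and scatter weight each observation according to its Mahalanobis distance. They can combine efficiency with a high breakdown point, but their bias under contamination grows rapidly with the dimension. We show that, for location, this growth is not forced by the form of the estimating equations. We study constrained *M*-estimates whose $\rho$-function first rises and then falls well below its value at the origin, so that some weights are negative. Suitably tuned, they have the maximal breakdown point at data in general position. At the normal model they have bounded influence and efficiency as close to one as desired. Their location bias at this model is at most $C\sqrt\varepsilon$ for every contamination fraction $\varepsilon\le\varepsilon_0$, where $C$ and the small constant $\varepsilon_0>0$ do not depend on the dimension. In the same range the bias of the scatter matrix is polynomial in the dimension. For any fixed contamination level below $\frac12$, another such $\rho$-function selects a solution of the classical *M*-estimating equations whose bias at the normal model is polynomial in the dimension.

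*AMS subject classifications.* Primary 62F35, 62H12.

*Key words and phrases.* Breakdown, high dimension, *M*-estimates, maximum bias, negative weights.

## 1. Introduction and summary

Most affine equivariant robust estimates of multivariate location and scatter in common use are weighted means and covariance matrices. The weight of an observation is a function of its Mahalanobis distance from the estimate itself. The monotone *M*-estimates are of this kind, and their breakdown points are of order $1/p$ at best in dimension $p$; see Maronna (1976) and Stahel (1981). The *S*-estimates of Davies (1987) raise the breakdown point to about $\frac12$. The constrained *M*-estimates, or *CM*-estimates, of Kent and Tyler (1996) do so while keeping good efficiency and a bounded influence function.

A high breakdown point only says that the bias is finite. Rocke (1996) showed that standard *S*-estimates can fail to reject very distant outliers when $p$ is large, and the rapid growth of their bias with $p$ is now well recognized; see Maronna and Yohai (2017). Bias bounds free of the dimension are known for depth and projection estimates and for spectral algorithms, all of which search explicitly over directions. In this paper we show that such a bound also holds for a smooth and efficient solution of the ordinary *M*-estimating equations.

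Let $F$ be a distribution on $\mathbb R^p$. For $\mu\in\mathbb R^p$ and a positive definite matrix $V$, write $s=s(x)=(x-\mu)'V^{-1}(x-\mu)$. We consider the pairs $(\mu,V)$ which minimize

$$L(\mu,V;F)=c\,E_F\,\rho(s)+\tfrac12\log\det V \tag{1.1}$$

subject to

$$E_F\,\rho_0(s)\le b,\qquad \rho_0(s)=\min(s/h,1). \tag{1.2}$$

Here $c$, $h$ and $b$ are positive tuning constants. Any such pair is called a *minimizer*, and it is a *CM*-estimate when $F$ is an empirical distribution. The set of minimizers is affine equivariant, and our bounds apply to all of its members. Put $u=\rho'$. For the functions $\rho$ used below, a minimizer at which (1.2) is strict satisfies the classical *M*-estimating equations

$$E_F[u(s)(X-\mu)]=0,\qquad V=2c\,E_F[u(s)(X-\mu)(X-\mu)']. \tag{1.3}$$

Kent and Tyler use one nondecreasing function in both (1.1) and (1.2). We make two changes. The minor one is to use separate functions, as is done for *MM*-estimates [Tatsuoka and Tyler (2000)]. The essential one is that $\rho$ itself redescends: it rises to a maximum and then falls below $\rho(0)$. Thus the objective function rewards the rejection of an observation.

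The main result is Theorem 4.1. At the normal model, it and its companions give the following. There are a single function $\rho$, a value of $h$ and positive constants $c_0,\varepsilon_0,C$ such that, in every dimension $p$, the choice $c=c_0p$ has these properties.

1. With $b=(n-p)/(2n)$, the breakdown point at $n$ points in general position is the largest possible.
2. With $\frac13\le b\le\frac12$, the estimate is asymptotically normal and has a bounded influence function. Its asymptotic variances for location and shape are within a factor $1+Ce^{-c/16}$ of the optimal ones.
3. With $\frac13\le b\le\frac12$ and $\varepsilon\le\varepsilon_0$, the maximum bias of $\mu$ is $\min(\varepsilon\sqrt p,\sqrt\varepsilon)$, up to constant factors that do not depend on $p$.

The term $\varepsilon\sqrt p$ reflects the growth with $p$ of the local sensitivity of locally linear estimates; compare He and Simpson (1993). The point of the third property is that this local sensitivity does not accumulate. We know of no earlier estimate with weights depending only on its own Mahalanobis distances for which a dimension-free bias bound holds.

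The results have limitations. We have not optimized the constants, and the value of $\varepsilon_0$ given by the proof is small. The rate $\sqrt\varepsilon$ is larger than the rate $\varepsilon$ of the depth estimates. The bias of $V$ is polynomial in $p$ rather than bounded. We make no claim about computing the minimizer.

Section 2 gives heuristics and discusses related work. Existence and breakdown are treated in Section 3. The general bias theorem, which needs neither ellipticity nor a density, is in Section 4. Section 5 specializes to the normal model and includes a finite sample bound. Section 6 takes up Kent and Tyler's question of whether a solution of (1.3) can be chosen to have a high breakdown point. In Section 7 the location estimate is applied to monomials of the data, which yields dimension-free bounds for covariance matrices as well. The proofs are collected in the Appendix.

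Throughout, $\|x\|_\Sigma^2=x'\Sigma^{-1}x$, $y_+=\max(y,0)$, and symmetric matrices are compared in the positive semidefinite order.

## 2. Motivation

This section is heuristic. Suppose that the good data are standard normal and that $c$ is a large multiple of $p$. Suppose also that $\rho$ has slope 1 near the origin and is constant beyond a point $S$. Without contamination $V$ is close to $2cI$, so the ellipsoid $\{s\le S\}$ has radius of order $\sqrt p$. Now place a cluster of mass $\varepsilon$ at distance $r$ along the first axis.

*Why a bounded $\rho$-function is not enough.* If $\rho$ is nondecreasing, there is never a reward for expelling the cluster. When $r$ is small compared with $\sqrt p$, its distances are no larger than those of the good data. When $r$ is large, stretching one axis to cover it costs about $\log r$ in (1.1) and saves an amount of order $c\varepsilon$. The cluster is therefore covered even when it is very far away.

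*The effect of a redescending $\rho$-function.* Suppose instead that $\rho(0)>0=\rho(S)$. Replace $s$ by $s+\tau x_1^2$ with $\tau=S/r^2$. This flattens the ellipsoid just enough to expel the cluster. The good data pay at most $c\tau$, and the cluster returns about $c\varepsilon\rho(0)$. Both terms are proportional to $c$, so the dimension cancels. The cluster is expelled once $\varepsilon r^2$ exceeds a constant. A cluster that remains moves the mean by $\varepsilon r=O(\sqrt\varepsilon)$. In effect, the minimization over $V$ carries out the search over directions.

The difficulty lies with contamination spread over many distances. Flattening the ellipsoid pushes the nearer outliers up the slope of $\rho$, and this can shield the farther ones. We handle all distances at once by averaging over $\tau$ with weight $\tau^{-1-\nu}$, where $0<\nu<1$. This produces

$$w(s)=\int_0^\infty\{\rho(s)-\rho(s+z)\}\,z^{-1-\nu}\,dz, \tag{2.1}$$

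a multiple of Marchaud's fractional derivative of $\rho$. The ordinary derivative of $\rho$ changes sign, but $w$ need not. When $w\ge0$, minimality bounds a moment of order $2\nu$ of the retained outliers in every direction.

*Relationship to other estimates.* Rocke's (1996) weights are not monotone, but they are nonnegative, so his $\rho$-functions are still nondecreasing. Dimension-free bias of order $\varepsilon$ is attained by Tukey's median [Chen and Tyler (2002)], by projection estimates [Adrover and Yohai (2002)] and by deepest scatter matrices [Chen, Gao and Ren (2018); Adrover and Ruiz (2025)].

The idea of removing outliers along directions in which the tails are too heavy comes from the filters of Diakonikolas et al. (2016, 2017). These attain the rate $\sqrt\varepsilon$ under a bound on the covariance. Our passage from moment bounds to bias bounds is the resilience argument of Steinhardt, Charikar and Valiant (2018). What is new here is that the single criterion (1.1) enforces such moment bounds by itself.

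## 3. Existence and finite sample breakdown point

The following condition is assumed throughout.

**CONDITION 3.1.** *The function $\rho$ is twice continuously differentiable on $[0,\infty)$ and $\rho(0)>0$. There are numbers $1<s_*<S$ such that*

$$u=1\text{ on }[0,1],\qquad 0\le u\le1\text{ on }[0,s_*],\qquad u\le0\text{ on }[s_*,\infty),\qquad \rho=0\text{ on }[S,\infty).$$

*Also, $0<h\le s_*$ and $0<b\le\frac12$.*

In particular, $\rho$ is bounded and nonnegative. An example is $\rho(s)=-\int_s^\infty u(z)\,dz$ with

$$u(s)=\begin{cases}1,&0\le s\le1,\\ \cos^2\{\pi(s-1)/2\},&1\le s\le2,\\ -10\sin^2\{\pi(s-2)/2\},&2\le s\le4,\\ 0,&s\ge4.\end{cases} \tag{3.1}$$

Here $s_*=2$, $S=4$ and $\rho(0)=8.5$.

A data set is in general position if no hyperplane contains $p+1$ of its points. The replacement breakdown point is the smallest fraction of the points whose replacement can destroy existence, or can drive some minimizer out of every compact subset of the parameter space. Kent and Tyler's breakdown argument does not need monotonicity in the objective function, and it gives the following.

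**THEOREM 3.1.** *Suppose that $n>p$ points are in general position and $b=(n-p)/(2n)$. Then a CM-estimate exists, and its replacement breakdown point is at least $\lceil(n-p)/2\rceil/n$.*

By Davies (1987), no affine equivariant estimate of location and scatter exceeds this value.

## 4. Bias under contamination

We require the descent of $\rho$ to be deep enough. The example (3.1) meets this requirement.

**CONDITION 4.1.** $\rho(0)>2S$.

For $M\ge1$ and $\eta>0$, let $\mathscr C(M,\eta)$ be the class of distributions $P$, in any dimension, which satisfy the next condition.

**CONDITION 4.2.** *The distribution $P$ has a mean $t$ and a nonsingular covariance matrix $\Sigma$. Every real affine function $\ell$ with $E_P\ell^2=1$ satisfies*

$$E_P(\ell^2-M)_+\le\eta\qquad\text{and}\qquad P(\ell^2<1/M)\le\eta .$$

Only one-dimensional marginals are involved. For a given $\eta$, one value of $M$ serves for the normal distributions of all dimensions. The same is true for the log-concave distributions, and for the multivariate $t$-distributions with a fixed number of degrees of freedom greater than two. Empirical distributions are also allowed.

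The tail of $P$ enters through

$$\beta=E_P\left(\frac{2\|X-t\|_\Sigma^2}{c}-\frac14\right)_+ .$$

We always have $\beta\le2p/c$, and $\beta=0$ if $\|X-t\|_\Sigma^2\le c/8$ almost surely.

**THEOREM 4.1.** *Assume Conditions 3.1 and 4.1, and fix $\delta$ with $S/\rho(0)<\delta\le\frac12$. There are positive constants $\eta,\gamma,C$, depending only on $\rho$ and $\delta$, with the following property. Let $P\in\mathscr C(M,\eta)$, let $Q$ be any distribution, and put $F=(1-\varepsilon)P+\varepsilon Q$. Suppose that*

$$h\le\frac1{8M^2},\qquad \frac13\le b\le\frac12,\qquad \varepsilon+\frac pc\le\gamma h .$$

*Then a minimizer exists. Every minimizer satisfies* (1.2) *strictly, solves* (1.3) *and has the following properties.*

(a) $\|\mu-t\|_\Sigma\le C\sqrt{\varepsilon+\beta}$.

(b) *If $P$ is symmetric about $t$, then $\|\mu-t\|_\Sigma\le C\sqrt\varepsilon$.*

(c) $\{C(1+c\varepsilon+c\beta)\}^{-1}\,\Sigma\le V/(2c)\le C(1+c\varepsilon)^\delta\,\Sigma$.

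(d) *We have $E_Fu(s)\ge\frac12$ and $P(s>1)\le C(\varepsilon+\beta)$. For every affine function $\ell$,*

$$\varepsilon\,E_Q|u(s)\ell|\le C\sqrt\varepsilon\,(E_P\ell^2)^{1/2}.$$

The constants in (a) and (b) do not deteriorate as $c$ increases. Hence $\beta$ can be made as small as we please, at the price of a larger gross error sensitivity. The exponent $\delta$ can be made as small as we please by deepening the descent of $\rho$.

## 5. Behavior under the normal model

In this section $P=N(t,\Sigma)$. Fix $\rho$ and $\delta$ as in Theorem 4.1. Lemma A.4 provides a value of $M$, depending only on $\eta$, which serves for normal distributions and for large normal samples. Put $h=1/(8M^2)$ and let $\frac13\le b\le\frac12$. There are positive constants $\varepsilon_0,c_0,C$, depending only on $\rho$ and $\delta$, for which the three theorems below hold.

Let $B(\varepsilon)$ be the supremum of $\|\mu-t\|_\Sigma$ over all $Q$ and all minimizers at $(1-\varepsilon)P+\varepsilon Q$.

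**THEOREM 5.1.** *If $c\ge c_0p$ and $\varepsilon\le\varepsilon_0$, then*

$$C^{-1}\min(\varepsilon\sqrt c,\sqrt\varepsilon)\le B(\varepsilon)\le C\min(\varepsilon\sqrt c,\sqrt\varepsilon).$$

*Moreover, the eigenvalues of $\Sigma^{-1}V/(2c)$ lie between $\{C(1+c\varepsilon)\}^{-1}$ and $C(1+c\varepsilon)^\delta$.*

The lower bound on the eigenvalues has the right order. To see this, let $Q$ be a point mass at $x$, where $\|x-t\|_\Sigma=2C/\sqrt\varepsilon$ and $C$ is the constant of Theorem 4.1. Part (d) of that theorem gives $|u(s(x))|\le\frac12$, so $s(x)>1$. Hence $\Sigma^{-1}V$ has an eigenvalue below $\|x-\mu\|_\Sigma^2=O(1/\varepsilon)$. The ellipsoid does flatten as described in Section 2.

The next result allows the replaced observations to be chosen after the sample has been seen.

**THEOREM 5.2.** *Let $x_1,\dots,x_n$ be a random sample from $P$. Suppose that $z\ge1$, $n\ge C(p+z)$ and $c\ge c_0(p+z+\log n)$. With probability at least $1-e^{-z}$, the following holds for all $\varepsilon\le\varepsilon_0$. If at most $\varepsilon n$ observations are replaced arbitrarily, then a CM-estimate exists, and every CM-estimate satisfies*

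$$\|\hat\mu-t\|_\Sigma\le C\left(\sqrt\varepsilon+\sqrt{\frac{p+z}n}\right).$$

For local robustness we use the four indices of Kent and Tyler (1996, Section 8). Suppose that the minimizer at $P$ is $(t,\lambda_0\Sigma)$, and let $s$ be distributed as $\chi^2_p/\lambda_0$. Put

$$\beta_1=E\left[u(s)+\tfrac2p\,su'(s)\right],\qquad \beta_2=E\left[(1+\tfrac2p)\,su(s)+\tfrac2p\,s^2u'(s)\right].$$

The asymptotic variances for location and for shape, relative to those of the sample mean and covariance matrix, are

$$\alpha=\frac{\lambda_0E[su^2(s)]}{p\beta_1^2},\qquad \sigma_1=\frac{(1+2/p)\,E[s^2u^2(s)]}{\beta_2^2}. \tag{5.1}$$

The corresponding indices of gross error sensitivity are

$$G_1=\frac{\lambda_0^{1/2}\sup_s s^{1/2}|u(s)|}{\beta_1},\qquad G_2=\frac{\sup_s s|u(s)|}{\beta_2}. \tag{5.2}$$

These formulas come from linearizing (1.3), and they do not depend on the sign of $u$. The shape indices are meaningful for $p\ge2$.

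**THEOREM 5.3.** *Let $c\ge c_0p$. The minimizer at $P$ is unique and equals $(t,\lambda_0\Sigma)$, with $c\le\lambda_0\le4c$. Its influence function exists and is bounded. For fixed $p$ and $c$, the CM-estimates are strongly consistent and asymptotically normal as $n\to\infty$. Furthermore,*

$$|\alpha-1|+|\sigma_1-1|\le Ce^{-c/16},\qquad G_1\le C\sqrt c,\qquad G_2\le Cc/p .$$

For $c=c_0p$ we thus have $G_1=O(\sqrt p)$ and $G_2=O(1)$. These are the orders found by Kent and Tyler for the biweight.

## 6. Solutions of the *M*-estimating equations under heavy contamination

Kent and Tyler (1996, Section 2) point out that Stahel's bound concerns the worst solution of the *M*-estimating equations. They ask whether a solution of (1.3) can be selected so as to have a high breakdown point. Their own estimate need not solve (1.3) when its constraint is active. Likewise, the *S*-estimates solve *M*-equations in which the equation for scale has been changed; see Lopuhaä (1989).

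If Condition 4.1 is dropped in favor of a shallow descent, the constraint stays inactive up to any prescribed level below $\frac12$. Even a shallow descent keeps the bias polynomial.

**THEOREM 6.1.** *Let $0<\varepsilon_1<b\le\frac12$, let $\eta>0$ satisfy $(1-\varepsilon_1)(1-\eta)>\frac12$, and let $M\ge1$. There are $\rho$ and $h$ satisfying Condition 3.1, and constants $c_0,C,N$, none of them depending on $p$, with the following property. Suppose that $c\ge c_0p$, $P\in\mathscr C(M,\eta)$ and $\varepsilon\le\varepsilon_1$. Then for every $Q$ a minimizer exists at $(1-\varepsilon)P+\varepsilon Q$. Every minimizer solves* (1.3) *and satisfies*

$$\|\mu-t\|_\Sigma\le Cc^N,\qquad C^{-1}\Sigma\le V\le Cc^N\Sigma .$$

At the distributions in $\mathscr C(M,\eta)$, then, an equivariantly chosen solution of (1.3) withstands a contamination fraction $\varepsilon_1$ in every dimension. For $c=c_0p$ its bias is polynomial in $p$. The function $\rho$ depends on $\varepsilon_1$ and $M$, and we do not claim that it also has the property in Theorem 4.1.

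## 7. Covariance matrices and improved rates

Since Theorem 4.1 does not require symmetry, it can be applied to nonlinear functions of the data. Treating a covariance matrix as the mean of a vector of products is a device used by Diakonikolas et al. (2016). Higher moments are used to improve the rate in $\varepsilon$ by, among others, Kothari, Steinhardt and Steurer (2018).

Fix an integer $k\ge1$. Let $\Phi(x)\in\mathbb R^d$ list the monomials in $x$ of degrees $1,\dots,2k$. Let $\mu$ be the location part of a minimizer at the distribution of $\Phi(X)$, where $X\sim F$. A polynomial $f$ of degree at most $2k$ has the form $\ell\circ\Phi$ with $\ell$ affine, and we estimate its mean by $\hat f=\ell(\mu)$. In particular, put

$$\hat t=(\widehat{x_i}),\qquad \hat\Sigma=(\widehat{x_ix_j})-\hat t\,\hat t'.$$

An invertible affine map of $x$ induces one of $\Phi(x)$, so $(\hat t,\hat\Sigma)$ is affine equivariant.

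**THEOREM 7.1.** *Let $\rho$ satisfy Conditions 3.1 and 4.1, and let $\frac13\le b\le\frac12$. There are positive $h,\gamma,C$, depending only on $\rho$ and $k$, with the following property. Let $P$ have a log-concave density, let $F=(1-\varepsilon)P+\varepsilon Q$, and suppose that $\varepsilon+d/c\le\gamma$. Then every polynomial $f$ of degree at most two satisfies*

$$|\hat f-E_Pf|\le C\,(\operatorname{var}_Pf)^{1/2}\,(\varepsilon+d/c)^{1-1/(2k)} .$$

*If $P=N(t,\Sigma)$, then, with $\|\cdot\|_{\mathrm F}$ the Frobenius norm,*

$$\|\hat t-t\|_\Sigma+\|\Sigma^{-1/2}\hat\Sigma\,\Sigma^{-1/2}-I\|_{\mathrm F}\le C\,(\varepsilon+d/c)^{1-1/(2k)} .$$

The term $d/c$ is controlled by the choice of $c$. The exponent approaches the optimal value 1 as $k$ grows. The cost is that the estimate is computed in dimension $d$, which is of order $p^{2k}$.

## APPENDIX

Write $K=\rho(0)$, $R=\sup\rho$, $U=\sup|u|$ and $\Lambda=\sup|u'|$. By equivariance we take $t=0$ and $\Sigma=I$. For a pair $(\mu,V)$ put

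$$m=E_Ps=\operatorname{tr}V^{-1}+\mu'V^{-1}\mu .$$

Locally in $(\mu,V)$, the function $\rho(s(x))$ vanishes for $x$ outside a bounded set. Its first two derivatives in $(\mu,V)$ are therefore bounded uniformly in $x$, and we may differentiate under the expectation. In particular, (1.3) holds at a minimizer for which (1.2) is strict.

**Proof of Theorem 3.1.** Replace $j<(n-p)/2$ points, where $j=0$ is allowed. Since $j/n<b$, the pair $(0,\lambda I)$ satisfies (1.2) for some $\lambda$ depending only on the original data. Its objective value is at most $cR+\frac p2\log\lambda$. As $\rho\ge0$, any pair that does at least as well has bounded determinant.

If a pair satisfies (1.2), then at least $n(1-b)=(n+p)/2$ points have $s<h$. More than $p$ of these are original points. Hence the ellipsoid $\{s<h\}$ contains one of finitely many fixed nondegenerate simplices. This bounds the smallest eigenvalue of $V$ from below. The bound on the determinant then bounds $V$ from above, and consequently bounds $\mu$. The minimization thus takes place over a closed subset of a compact set which does not depend on the replacements. □

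**LEMMA A.1.** *Let $P\in\mathscr C(M,\eta)$. Let $q$ be a nonnegative polynomial of degree at most two, and put $\bar q=E_Pq$.*

(i) *$E_P(q-M\bar q)_+\le\eta\bar q$.*

(ii) *$E_Pg(q)\ge(1-\eta)\,g(\bar q/M)$ for every nonnegative, nondecreasing, concave $g$.*

(iii) *Let $F=(1-\varepsilon)P+\varepsilon Q$ with $(1-\varepsilon)(1-\eta)>b$. Every pair satisfying* (1.2) *has $m<Mh$. If there is such a pair, then a minimizer exists.*

**Proof.** The polynomial $q$ is a positive semidefinite quadratic form in $(1,x)$. It is therefore a convex combination of functions $\bar q\,\ell^2$ with $\ell$ affine and $E_P\ell^2=1$. Parts (i) and (ii) follow from Jensen's inequality, applied pointwise, and Condition 4.2.

If $m\ge Mh$, then (ii) with $g=\rho_0$ gives $E_F\rho_0(s)\ge(1-\varepsilon)(1-\eta)>b$. This proves the first claim in (iii). A set on which $m$ and $\det V$ are bounded above is relatively compact in the parameter space, and $L\ge\frac12\log\det V$. Existence follows by continuity. □

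The next two lemmas contain the main idea.

**LEMMA A.2.** *Let $(\mu,V)$ be a minimizer at $F$, let $\ell(x)=e'x+e_0$, and let $\tau>0$. If $E_F\,\rho_0(s+\tau\ell^2)\le b$, then*

$$\log(1+\tau e'Ve)\le2c\,E_F\{\rho(s+\tau\ell^2)-\rho(s)\}. \tag{A.1}$$

**Proof.** Completing the square gives $s+\tau\ell^2=s_1+r$. Here $r\ge0$ is a constant, and $s_1$ is the squared distance for a pair $(\mu_1,V_1)$ with $V_1^{-1}=V^{-1}+\tau ee'$. Since $b<1$, the hypothesis forces $r<h\le s_*$.

Put $\lambda=s_*/(s_*-r)\ge1$. The squared distance for the pair $(\mu_1,V_1/\lambda)$ is $s_2=\lambda s_1$, and

$$s_2-s_*=\lambda\,(s+\tau\ell^2-s_*).$$

Thus $s_2$ is on the same side of $s_*$ as $s+\tau\ell^2$, and is at least as far from it. Since $\rho$ is nondecreasing before $s_*$ and nonincreasing after it, $\rho(s_2)\le\rho(s+\tau\ell^2)$. Since $\rho_0$ is nondecreasing and is constant after $s_*$, we also have $\rho_0(s_2)\le\rho_0(s+\tau\ell^2)$. So the new pair satisfies (1.2). Finally,

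$$\det(V_1/\lambda)\le\det V_1=\frac{\det V}{1+\tau e'Ve}.$$

Comparing the objective values of the two pairs gives (A.1). □

**LEMMA A.3.** *Let $0<\nu<1$, and suppose that the function $w$ in* (2.1) *is nonnegative. Let $(\mu,V)$ be a minimizer at $(1-\varepsilon)P+\varepsilon Q$. Suppose that $\tau_0>0$ and $\varepsilon+(m+\tau_0)/h\le b$, and put*

$$H=\frac{\tau_0^{1-\nu}}{1-\nu}+\frac{\varepsilon R\,\tau_0^{-\nu}}{\nu}.$$

*Then every $\ell(x)=e'x+e_0$ with $E_P\ell^2=1$ satisfies*

$$\varepsilon\,E_Q\big[w(s)|\ell|^{2\nu}\big]\le H,\qquad e'Ve\le\max\{1/\tau_0,\ (4cH)^{1/\nu}\}. \tag{A.2}$$

**Proof.** Put $a=e'Ve$. For $0<\tau\le\tau_0$ we have $E_F\rho_0(s+\tau\ell^2)\le\varepsilon+(m+\tau)/h\le b$, so Lemma A.2 applies. Since $u\le1$, the contribution of $P$ to the expectation in (A.1) is at most $\tau$. Hence

$$\frac1{2c}\log(1+\tau a)\le\tau+\varepsilon\,E_Q\{\rho(s+\tau\ell^2)-\rho(s)\}. \tag{A.3}$$

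For all $s,y\ge0$, the substitution $z=\tau y$ and the bounds $0\le\rho\le R$ give

$$\begin{aligned}\int_0^{\tau_0}\frac{\rho(s+\tau y)-\rho(s)}{\tau^{1+\nu}}\,d\tau&=-w(s)y^\nu+\int_{\tau_0}^\infty\frac{\rho(s)-\rho(s+\tau y)}{\tau^{1+\nu}}\,d\tau\\&\le-w(s)y^\nu+\frac{R\,\tau_0^{-\nu}}\nu .\end{aligned}$$

The difference under $E_Q$ in (A.3) vanishes outside the bounded set $\{s<S\}$, and its absolute value is at most $U\tau\ell^2$. We may therefore integrate (A.3) against $\tau^{-1-\nu}d\tau$ and use Fubini's theorem. The result is

$$\frac1{2c}\int_0^{\tau_0}\frac{\log(1+\tau a)}{\tau^{1+\nu}}\,d\tau+\varepsilon\,E_Q\big[w(s)|\ell|^{2\nu}\big]\le H .$$

Both terms on the left are nonnegative, which gives the first bound in (A.2). If $a\ge1/\tau_0$, restrict the integral to $\tau\le1/a$, where $\log(1+\tau a)\ge\tau a/2$. The integral is then at least $a^\nu/2$, so $a^\nu\le4cH$. □

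**Proof of Theorem 4.1.** Put

$$K_1=2(K+1),\qquad \Gamma=\sup_s\{1-u(s)+2s|u'(s)|\},\qquad \eta=\min\left\{\frac1{8K_1},\frac1{4\Gamma}\right\}.$$

The constant $\Gamma$ is needed only for Theorem 5.3. Below, $C$ denotes constants depending only on $\rho$ and $\delta$. They do not depend on $\gamma$, which is chosen small at the end.

(i) *Localization.* Let $\kappa=p/(2c)$. The pair $(0,2cI)$ has $E_Ps=\kappa$. It satisfies (1.2), because $\varepsilon+\kappa/h\le\gamma\le b$. By Lemma A.1(iii), a minimizer $(\mu,V)$ exists, and every minimizer has $m<Mh\le1/(8M)$.

Let $a_1,\dots,a_p$ be the eigenvalues of $2cV^{-1}$, and rotate the coordinates so that this matrix is diagonal. Define

$$D=\mu'V^{-1}\mu+\frac1{2c}\sum_j(a_j-1-\log a_j)=m-\kappa-\frac1{2c}\sum_j\log a_j$$

and $T=E_P(s-\frac12)_+$. For all $s\ge0$,

$$K+s-K_1(s-\tfrac12)_+\le\rho(s)\le K+s .$$

Indeed, $\rho(s)=K+s$ for $s\le1$, and the left side is negative for $s>1$. The inequality $L(\mu,V;F)\le L(0,2cI;F)$ therefore gives

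$$(1-\varepsilon)(m-\kappa-K_1T)-\frac1{2c}\sum_j\log a_j\le\varepsilon R .$$

Since $m\le1$, it follows that

$$D\le(R+1)\varepsilon+K_1T. \tag{A.4}$$

Next, $s(x)\le2x'V^{-1}x+2\mu'V^{-1}\mu$, and so

$$s(x)\le\frac{2|x|^2}c+q(x),\qquad q(x)=\frac1c\sum_j(a_j-2)_+\,x_j^2+2\mu'V^{-1}\mu . \tag{A.5}$$

Since $(a-2)_+\le2(a-1-\log a)$ for $a>0$, we have $E_Pq\le4D$. Also $M\,E_Pq\le2Mm\le\frac14$. By Lemma A.1(i),

$$T\le\beta+E_P(q-\tfrac14)_+\le\beta+4\eta D .$$

Insert this in (A.4) and use $4\eta K_1\le\frac12$. We obtain

$$D+T+E_Pq\le C(\varepsilon+\beta). \tag{A.6}$$

Together with (A.5) and $\beta\le2p/c$, this gives

$$m\le C(\varepsilon+p/c)\le C\gamma h. \tag{A.7}$$

For small $\gamma$ it follows that

$$\varepsilon+(m+\tau_0)/h<\tfrac13\qquad\text{whenever }0\le\tau_0\le\varepsilon+1/c. \tag{A.8}$$

In particular, (1.2) is strict and (1.3) holds.

We have $P(s>1)\le\min(2T,m)$. Also $E_Fu(s)\ge1-(1+U)(\varepsilon+m)\ge\frac12$ for small $\gamma$. This proves the first two claims in (d). The bound $a_j\le2+4cD$ and (A.6) prove the lower bound in (c).

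(ii) *The sign of $w$.* Let $\nu=1/(1+\delta)$, so that $\frac23\le\nu<1$ and $(1-\nu)/\nu=\delta$. We claim that

$$|u(s)|^{2\nu}\le C\,w(s)\qquad\text{for all }s\ge0. \tag{A.9}$$

First let $s\le s_*$. Then $\rho(s)-\rho(s+z)$ is at least $-z$ for $z\le S$, and at least $K$ for $z>S$. Hence

$$w(s)\ge S^{-\nu}\left(\frac K\nu-\frac S{1-\nu}\right).$$

This constant is positive because $\delta>S/K$. As $|u(s)|\le1$ in this range, (A.9) follows.

Now let $s>s_*$ and put $v=|u(s)|$. The difference $\rho(s)-\rho(s+z)$ is nonnegative for all $z\ge0$, and it is at least $vz/2$ for $z\le v/\Lambda$. Hence $w(s)\ge v^{2-\nu}/C$. Since $2\nu\ge2-\nu$ and $v\le U$, (A.9) follows again.

(iii) *The retained contamination.* Let $\varepsilon>0$ and $E_P\ell^2=1$. By (A.8) and (A.9), Lemma A.3 applies with $\tau_0=\varepsilon$, for which $H\le C\varepsilon^{1-\nu}$. It gives

$$E_Q|u(s)\ell|^{2\nu}\le C\varepsilon^{-\nu}.$$

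Since $2\nu\ge1$, we conclude that $E_Q|u(s)\ell|\le C\varepsilon^{-1/2}$. This completes (d), whose last claim is trivial when $\varepsilon=0$.

For any $\varepsilon\ge0$, apply Lemma A.3 with $\tau_0=\varepsilon+1/c$ and $\ell(x)=e'x$, where $|e|=1$. Now $H\le C\tau_0^{1-\nu}$ and $1/\tau_0\le c$. Thus $e'Ve\le Cc\,(c\tau_0)^\delta$, which completes (c).

(iv) *Location.* The first equation in (1.3) reads

$$\{E_Fu(s)\}\,\mu=(1-\varepsilon)E_P[u(s)X]+\varepsilon E_Q[u(s)X]. \tag{A.10}$$

By (d), the factor on the left is at least $\frac12$ and the last term has norm at most $C\sqrt\varepsilon$. Recall that $E_PX=0$ and that $u=1$ on $[0,1]$. For a unit vector $e$, the Cauchy–Schwarz inequality gives

$$|E_P[u(s)e'X]|=|E_P[\{u(s)-1\}e'X]|\le(1+U)\,P(s>1)^{1/2}\le C\sqrt{\varepsilon+\beta}.$$

This proves (a).

Suppose that $P$ is symmetric. Since $s(x)-s(-x)=-4\mu'V^{-1}x$,

$$|E_P[u(s)e'X]|=\tfrac12\left|E_P\big[\{u(s(X))-u(s(-X))\}\,e'X\big]\right|\le2\Lambda|V^{-1}\mu|\le2\Lambda m|\mu| .$$

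By (A.7), for small $\gamma$ this implies

$$|E_P[u(s)X]|\le|\mu|/4. \tag{A.11}$$

Substituting in (A.10) proves (b). □

**LEMMA A.4.** *For each $\eta>0$ there are $M\ge1$ and $C$ such that every nonsingular normal distribution belongs to $\mathscr C(M,\eta)$, and such that the following holds. Let $x_1,\dots,x_n$ be a sample from $N(0,I)$, with $z\ge1$ and $n\ge C(p+z)$. With probability at least $1-e^{-z}$, for all $\varepsilon\le\frac12$, the empirical distribution $\tilde P$ of any subset of at least $(1-\varepsilon)n$ of the points belongs to $\mathscr C(M,\eta)$, and its mean $\tilde t$ and covariance matrix $\tilde\Sigma$ satisfy*

$$|\tilde t|\le C\left(\sqrt\varepsilon+\sqrt{\frac{p+z}n}\right),\qquad \tilde\Sigma\le3I,\qquad \max_i\|x_i-\tilde t\|^2_{\tilde\Sigma}\le C(p+z+\log n).$$

**Proof.** Let $P=N(0,I)$, let $P_n$ be the empirical distribution of the whole sample, and let $\ell$ range over affine functions with $E_P\ell^2=1$. Each $\ell(X)$ is normal or constant. Hence $E_P\ell^4\le3$, and for $y>0$,

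$$E_P(\ell^2-y)_+\le1/y,\qquad P(|\ell|<y)\le2y .$$

Let $\Delta$ be the largest of $|\bar x|$, $\sup_\ell|E_{P_n}\ell^2-1|$ and $\sup_{\ell,y}|(P_n-P)(|\ell|<y)|$. With probability at least $1-e^{-z}$,

$$\Delta\le C_1\sqrt{(p+z)/n},\qquad \max_i|x_i|^2\le C_1(p+z+\log n),$$

where $C_1$ is absolute. These are the standard bounds for Gaussian norms, for Gaussian sample covariance matrices and for empirical probabilities of halfspaces. See Vershynin (2018, Theorems 3.1.1, 4.6.1 and 8.3.23), the last combined with the bounded differences inequality.

We may assume that $\Delta\le\frac18$. Note that $\tilde P\le2P_n$, and put $v=E_{\tilde P}\ell^2$. Then $v\le3$. Also $\tilde P(|\ell|<\frac1{16})\le\frac12$, so $v\ge v_0=1/512$. Using the identity $(\ell^2-y)_+=\ell^2-\min(\ell^2,y)$, we find

$$\tilde P\left(\frac{\ell^2}v<\frac1M\right)\le4\sqrt{\frac3M}+2\Delta,\qquad E_{\tilde P}\left(\frac{\ell^2}v-M\right)_+\le\frac2{v_0}\left\{\frac1{Mv_0}+(1+Mv_0)\Delta\right\}.$$

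Both bounds are at most $\eta$ if we first take $M$ large and then take $n/(p+z)$ large. The same $M$ serves for $P$ itself.

The bound $\tilde\Sigma\le3I$ follows from $v\le3$. The Cauchy–Schwarz inequality, applied to the omitted points, gives $|\tilde t|\le2(\Delta+\sqrt{2\varepsilon})$. Finally,

$$\|x-\tilde t\|_{\tilde\Sigma}^2\le\sup_\ell\frac{\ell(x)^2}{E_{\tilde P}\ell^2}\le\frac{1+|x|^2}{v_0}.\qquad\square$$

In the next three proofs, $\varepsilon_0$ and $1/c_0$ are taken sufficiently small. In particular, $c_0\ge32$ and $\varepsilon_0+1/c_0\le\gamma h$.

**Proof of Theorem 5.1.** We have $y_+\le2e^{y/4}$ and $E\exp(\chi_p^2/4)=2^{p/2}\le e^{c/64}$. Hence

$$\beta=\frac2c\,E\left(\chi^2_p-\frac c8\right)_+\le\frac4c\,e^{-c/64}. \tag{A.12}$$

The eigenvalue bounds now follow from Theorem 4.1(c), and $B(\varepsilon)\le C\sqrt\varepsilon$ follows from Theorem 4.1(b).

If $\varepsilon\le1/c$, then $V\le CcI$ and $|\mu|\le C$. Thus $u(s(x))=0$ unless $|x|\le C\sqrt c$. By (A.10) and (A.11), $|\mu|\le C\varepsilon\sqrt c$.

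For the lower bound, let $Q$ be a point mass at $x$ with $|x|^2=r^2/(\varepsilon+1/c)$. The polynomial $q$ in (A.5) satisfies $q(x)\le(1+|x|^2)E_Pq$. By (A.5), (A.6) and (A.12),

$$s(x)\le Cr^2+C(\varepsilon+1/c).$$

This is at most 1 for a small constant $r$, and then $u(s(x))=1$. Since $\frac12\le E_Fu(s)\le1$, (A.10) and (A.11) give $\varepsilon|x|\le\frac54|\mu|$. Therefore $B(\varepsilon)\ge\frac45r\varepsilon(\varepsilon+1/c)^{-1/2}$, as required. □

**Proof of Theorem 5.2.** Work on the event of Lemma A.4. Suppose that $j\le\varepsilon n$ points are replaced, and let $\tilde P$ be the empirical distribution of the others. The empirical distribution of the new data is $(1-j/n)\tilde P+(j/n)Q$ for some $Q$. For large $c_0$, the last bound of Lemma A.4 shows that $\beta=0$ for $\tilde P$. Theorem 4.1 gives existence and $\|\hat\mu-\tilde t\|_{\tilde\Sigma}\le C\sqrt\varepsilon$. The bounds on $\tilde t$ and $\tilde\Sigma$ complete the proof. □

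**Proof of Theorem 5.3.** (i) *Uniqueness.* By Theorem 4.1(b) and (A.7), every minimizer at $P$ has $\mu=0$ and $m\le C/c_0$. Choose $c_0$ so that this bound is less than both $1/(4\Gamma M)$ and $h/3$.

Consider a smooth path of pairs, and denote derivatives along it by dots. Suppose that, at some point of the path, $m\le1/(4\Gamma M)$, that $\ddot s$ is a nonnegative polynomial of degree at most two, and that $\dot s^2\le2s\ddot s$. By Lemma A.1(i),

$$E_P[\ddot s;\,s>1]\le\{\eta+M\,P(s>1)\}E_P\ddot s\le\frac{E_P\ddot s}{2\Gamma}.$$

The second derivative of $E_P\rho(s)$ at that point is therefore

$$E_P[u(s)\ddot s+u'(s)\dot s^2]\ge E_P\ddot s-\Gamma\,E_P[\ddot s;\,s>1]\ge\tfrac12E_P\ddot s. \tag{A.13}$$

Suppose that there are two distinct minimizers. By simultaneous diagonalization they are joined by a path

$$s_\theta=\sum_je^{\theta d_j}\ell_j^2,\qquad0\le\theta\le1,$$

where the $\ell_j$ are linearly independent linear functions and the $d_j$ are not all zero. These are the paths used in geodesic convexity arguments, as in Wiesel (2012). Along the path $m$ is convex, so it obeys the bounds above and (1.2) holds. Also $\log\det V$ is affine in $\theta$, and $\dot s^2\le s\ddot s$ by the Cauchy–Schwarz inequality. By (A.13), $L$ is strictly convex along the path, which is a contradiction.

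Uniqueness and orthogonal equivariance give $V=\lambda_0I$. Since $m<h/3$, the minimizer for $b=\frac12$ is also the minimizer for every $b\in[\frac13,\frac12]$. With $a=2c/\lambda_0$, (A.6) and (A.12) give $a-1-\log a\le Ce^{-c/64}$. Hence $c\le\lambda_0\le4c$ for large $c_0$.

(ii) *Asymptotics.* The Hessian of $L(\cdot\,;P)$ at the minimizer is block diagonal, because $L(\mu,V;P)=L(-\mu,V;P)$. Its scatter block is positive definite by (A.13). So is its location block, since along a translation of $\mu$ the derivative $\ddot s$ is a positive constant and $\dot s^2\le2s\ddot s$.

By Lemma A.4 with $z=2\log n$ and the Borel–Cantelli lemma, almost surely $P_n\in\mathscr C(M,\eta)$ for all large $n$. Apply Theorem 4.1 to $P_n$ with $\varepsilon=0$. Since the sample mean and covariance matrix converge, the estimates eventually lie in a fixed compact set and solve (1.3).

The empirical objective and constraint functions converge uniformly on compact sets. The pair $(0,\lambda_0I)$ eventually satisfies the empirical constraint. Hence every limit point of the estimates is a minimizer at $P$ for $b=\frac12$, which proves strong consistency. A Taylor expansion of the estimating equations, with the nonsingular Hessian, gives asymptotic normality.

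The same compactness argument shows that the minimizers at $(1-\varepsilon)P+\varepsilon Q$ tend to $(0,\lambda_0I)$ as $\varepsilon\to0$. The implicit function theorem then gives the influence function. It is a fixed linear transform of the gradient of $c\rho(s(x))+\frac12\log\det V$, and so it is bounded in $x$.

(iii) *The indices.* Outside the event $\{\chi_p^2>c\}$ we have $u(s)=1$ and $u'(s)=0$. Moreover,

$$E[(1+\chi_p^2)^2;\,\chi_p^2>c]\le Ce^{-c/8}\,2^{p/2}\le Ce^{-c/16}.$$

Consequently each of

$$\beta_1,\qquad \frac{\lambda_0\beta_2}{p+2},\qquad \frac{\lambda_0E[su^2(s)]}p,\qquad \frac{\lambda_0^2E[s^2u^2(s)]}{p(p+2)}$$

differs from 1 by at most $Ce^{-c/16}$. Substitution in (5.1) and (5.2) gives the stated bounds. □

**Proof of Theorem 6.1.** Let $g(0)=0$, let $g'$ agree with (3.1) on $[0,2]$, and let $g'=0$ beyond 2. Then $g$ is concave and nondecreasing, and it equals $G=\frac32$ on $[2,\infty)$. Choose $h\ge2$ with

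$$\varepsilon_1+(2M+1)/h<b,$$

and put

$$K=\tfrac12(\tfrac12-\varepsilon_1),\qquad s_*=Mh(K+G)/K,\qquad S=s_*+1 .$$

Let $\rho=K+g$ on $[0,s_*]$, and let $\rho$ decrease smoothly to 0 on $[s_*,S]$. Then Condition 3.1 holds. Take $c_0\ge1$ so large that $\kappa=p/(2c)$ satisfies $\kappa+\kappa\log(Mh/\kappa)\le K$ whenever $c\ge c_0p$.

The pair $(0,2cI)$ satisfies (1.2), and for it $E_F\rho(s)\le K+\kappa+\varepsilon G$. By Lemma A.1(iii), a minimizer $(\mu,V)$ exists, and every minimizer has $m<Mh$. By Markov's inequality,

$$E_P\rho(s)\ge K+E_Pg(s)-(K+G)\,P(s>s_*)\ge E_Pg(s).$$

Let $a_j$ be the eigenvalues of $2cV^{-1}$. By the concavity of the logarithm, $(2c)^{-1}\sum_j\log a_j\le\kappa\log(Mh/\kappa)$. Comparing the objective values of the two pairs gives

$$(1-\varepsilon)E_Pg(s)\le\varepsilon_1G+2K<G/2 .$$

If $m\ge2M$, Lemma A.1(ii) makes the left side at least $(1-\varepsilon_1)(1-\eta)G>G/2$. Hence $m<2M$. It follows that $\varepsilon+(m+1)/h<b$, so (1.2) is strict and (1.3) holds.

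For $s\ge s_*$ we have $w(s)\ge0$ for every $\nu$. For $s<s_*$, the difference $\rho(s+z)-\rho(s)$ is at most $\min(z,G)$ for all $z$, and at most $-K$ for $z>S$. Thus

$$w(s)\ge\frac{KS^{-\nu}}\nu-\frac1{1-\nu}-G\log S ,$$

which is positive for a sufficiently small $\nu$. Lemma A.3 with $\tau_0=1$ now gives $V\le Cc^{1/\nu}I$. Finally, $m<2M$ gives $V\ge I/(2M)$ and $|\mu|^2\le2MCc^{1/\nu}$. Take $N=1/\nu$. □

**Proof of Theorem 7.1.** We use two inequalities of Carbery and Wright (2001). Let $P$ have a log-concave density, let $f\ne0$ be a polynomial of degree at most $j$, and let $\|f\|_r$ denote its norm in $L^r(P)$. Then, for $r\ge2$ and $y>0$,

$$\|f\|_r\le C_{j,r}\|f\|_2,\qquad P(|f|\le y\|f\|_2)\le C_j\,y^{1/j},$$

with constants that do not depend on $P$ or on the dimension.

It follows that the distribution of $\Phi(X)$ under $P$ belongs to $\mathscr C(M,\eta)$, with $M$ depending only on $k$ and $\eta$. Apply Theorem 4.1 in dimension $d$, with $\delta=\frac12$ and $h=1/(8M^2)$. Recall that $\beta\le2d/c$.

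Let $f$ have degree at most two, with $E_Pf=0$ and $\|f\|_2=1$. By (1.3), $\hat f=E_F[u(s)f]/E_Fu(s)$, and the denominator is at least $\frac12$. The function $f^k$ is affine in $\Phi$, and $\|f^k\|_2\le C$. Theorem 4.1(d) and Hölder's inequality therefore give

$$\varepsilon E_Q|u(s)f|\le\varepsilon\,U^{1-1/k}\big(E_Q|u(s)f^k|\big)^{1/k}\le C\varepsilon^{1-1/(2k)}$$

and

$$|E_P[u(s)f]|\le(1+U)\,\|f\|_{2k}\,P(s>1)^{1-1/(2k)}\le C(\varepsilon+d/c)^{1-1/(2k)}.$$

This proves the first assertion.

For $P=N(0,I)$, apply it to $f(x)=e'x$ and to $f(x)=x'Ax$ with $A$ symmetric. Their variances are $|e|^2$ and $2\|A\|_{\mathrm F}^2$. This bounds $|\hat t|$ and $\|(\widehat{x_ix_j})-I\|_{\mathrm F}$. Since $\|\hat t\,\hat t'\|_{\mathrm F}=|\hat t|^2$, the second assertion follows. □

## REFERENCES

ADROVER, J. G. and RUIZ, M. (2025). Bias robustness of depth estimators in multivariate settings. arXiv:2505.07383.

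ADROVER, J. G. and YOHAI, V. J. (2002). Projection estimates of multivariate location. *Ann. Statist.* **30** 1760–1781.

CARBERY, A. and WRIGHT, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* **8** 233–248.

CHEN, M., GAO, C. and REN, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.* **46** 1932–1960.

CHEN, Z. and TYLER, D. E. (2002). The influence function and maximum bias of Tukey's median. *Ann. Statist.* **30** 1737–1759.

DAVIES, P. L. (1987). Asymptotic behaviour of *S*-estimates of multivariate location parameters and dispersion matrices. *Ann. Statist.* **15** 1269–1292.

DIAKONIKOLAS, I., KAMATH, G., KANE, D. M., LI, J., MOITRA, A. and STEWART, A. (2016). Robust estimators in high dimensions without the computational intractability. In *Proc. 57th IEEE Symposium on Foundations of Computer Science* 655–664.

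DIAKONIKOLAS, I., KAMATH, G., KANE, D. M., LI, J., MOITRA, A. and STEWART, A. (2017). Being robust (in high dimensions) can be practical. In *Proc. 34th International Conference on Machine Learning* 999–1008.

HE, X. and SIMPSON, D. G. (1993). Lower bounds for contamination bias: globally minimax versus locally linear estimation. *Ann. Statist.* **21** 314–337.

KENT, J. T. and TYLER, D. E. (1996). Constrained *M*-estimation for multivariate location and scatter. *Ann. Statist.* **24** 1346–1370.

KOTHARI, P. K., STEINHARDT, J. and STEURER, D. (2018). Robust moment estimation and improved clustering via sum of squares. In *Proc. 50th ACM Symposium on Theory of Computing* 1035–1046.

LOPUHAÄ, H. P. (1989). On the relation between *S*-estimators and *M*-estimators of multivariate location and covariance. *Ann. Statist.* **17** 1662–1683.

MARONNA, R. A. (1976). Robust *M*-estimators of multivariate location and scatter. *Ann. Statist.* **4** 51–67.

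MARONNA, R. A. and YOHAI, V. J. (2017). Robust and efficient estimation of multivariate scatter and location. *Comput. Statist. Data Anal.* **109** 64–75.

ROCKE, D. M. (1996). Robustness properties of *S*-estimators of multivariate location and shape in high dimension. *Ann. Statist.* **24** 1327–1345.

STAHEL, W. A. (1981). Breakdown of covariance estimators. Research Report 31, Fachgruppe für Statistik, ETH, Zurich.

STEINHARDT, J., CHARIKAR, M. and VALIANT, G. (2018). Resilience: a criterion for learning in the presence of arbitrary outliers. In *Proc. 9th Innovations in Theoretical Computer Science Conference*, Article 45.

TATSUOKA, K. S. and TYLER, D. E. (2000). On the uniqueness of *S*-functionals and *M*-functionals under nonelliptical distributions. *Ann. Statist.* **28** 1219–1243.

VERSHYNIN, R. (2018). *High-Dimensional Probability*. Cambridge Univ. Press.

WIESEL, A. (2012). Geodesic convexity and covariance estimation. *IEEE Trans. Signal Process.* **60** 6182–6189.
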